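# Sharp Hölder rates for solutions to chance constrained programs with smooth convex data

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 90C15, 90C31.
*Key words:* chance constraints, Kolmogorov distance, growth conditions, Hölder stability.

**Abstract**

We study convex chance constrained programs whose $r$-concave distribution is perturbed in the Kolmogorov distance. Under regularity assumptions and a growth condition of order $k$, Henrion and Römisch obtained the upper Hölder rate $1/(2k)$ for solution sets. Keeping these assumptions, we determine how the rate improves with the smoothness of the data. The deterministic constraints must be polyhedral, or smooth, regular and strictly complementary. For $k\ge3$, locally Lipschitz gradients give the rate $1/k$. Locally Lipschitz Hessians give $1/(k-1)$ if, in addition, the constraint data are linear or a Kuhn–Tucker vector is unique. Rates are proved for every degree of smoothness $\beta\in[1,3]$, and they are best possible for all $k\ge\beta$.

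## 1 Introduction

A decision that has to cover a random demand with prescribed reliability $p\in(0,1)$ is commonly modelled by the program

$$\min\{g(x)\mid x\in X,\ F_\mu(h(x))\ge p\}.\tag{1}$$

Here $g:\mathbb R^m\to\mathbb R$ is convex, $X$ is closed and convex, $h:\mathbb R^m\to\mathbb R^s$ has concave components, and $F_\mu$ is the distribution function of a probability measure $\mu$ on $\mathbb R^s$.

Since $\mu$ is rarely known exactly, one wants to control the set $\Psi(\nu)$ of global solutions obtained when another probability measure $\nu$ takes its place. Let $d_K(\mu,\nu)=\|F_\mu-F_\nu\|_\infty$. We call $\Psi$ *upper Hölder continuous at $\mu$ with rate $\theta$* if, for some $C$ and all $\nu$ with sufficiently small $d_K(\mu,\nu)$,

$$\Psi(\nu)\neq\emptyset\quad\text{and}\quad\sup_{x\in\Psi(\nu)}d(x,\Psi(\mu))\le C\,d_K(\mu,\nu)^\theta .$$

*Hausdorff Hölder continuity* means the same bound for the Hausdorff distance. No concavity is required of $\nu$.

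Henrion and Römisch proved the rate $1/2$ for linear-quadratic models in [7]. For general convex data they used in [8] the solution mapping

$$\sigma(y)=\operatorname{argmin}\{g(x)\mid x\in X,\ h(x)\ge y\}.$$

Their main result [8, Theorem 2.5] turns a rate $1/k$ for $\sigma$ into the rate $1/(2k)$ for localized solutions of (1), and it is shown there to be sharp for $k=1$. Outside the linear-quadratic case, they derive the rate of $\sigma$ from a growth condition of order $k$. Their later paper [9] removes the localization and a strict complementarity assumption, but retains the rate $1/(2k)$. It also contains a Lipschitz estimate for a restricted class of perturbations. The general passage from growth of order $k$ to the rate $1/k$ is treated in [11], [12], and smooth programs with quadratic growth are treated in [1].

We first replace the hypothesis on $\sigma$ by a condition that is necessary and sufficient for a given rate (Proposition 2.2). Our main result (Theorem 2.4) evaluates this condition for data of smoothness $\beta$, where $\beta=1,2,3$ correspond to locally Lipschitz functions, gradients and Hessians. We keep the regularity assumptions of [8]. For $\beta>1$ we also require that $X$ be polyhedral, or described by smooth constraints satisfying a constraint qualification and strict complementarity. For growth of order $k\ge\beta$, the best possible rates are as follows.

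| Data | Rate |
|---|---|
| $1\le\beta\le2$ | $\beta/(2k)$ |
| $2<\beta\le3$ | $1/k$ |
| $2<\beta\le3$, with linear constraint data or a unique Kuhn–Tucker vector | $\max\{1/k,\ (\beta-1)/(2k-2)\}$ |

The case $\beta=1$ imposes no restriction and gives the rate of [8]. That rate doubles at $\beta=2$. In the last row it reaches $1/(k-1)$, which exceeds even the reciprocal of the growth order. Some additional hypothesis is unavoidable, because we also show that $1/(2k)$ is attained in the setting of [8] for every $k$. For polynomial data and polyhedral $X$, the estimates hold in the Hausdorff distance with $k$ equal to the degree (Corollary 2.5).

## 2 Quantitative stability

Throughout, $\mu$ is $r$-concave for some $r<0$ (see [13]). We use this only through the convexity of the nonincreasing function

$$b=F_\mu^r-p^r:\ \mathbb R^s\to\mathbb R\cup\{+\infty\}.$$

The chance constraint is the convex inequality $b(h(x))\le0$. Let $\varphi$ be the optimal value of (1) and put $S=\Psi(\mu)$. The letters $c,C$ denote positive constants that depend only on the unperturbed program and may change from line to line.

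The following assumptions are implied by conditions (i)–(iv) of [8, Theorem 2.5]. They are in force unless stated otherwise.

**(A1)** $S$ is nonempty and bounded.

**(A2)** $F_\mu(h(\hat x))>p$ for some $\hat x\in X$.

**(A3)** No point of $S$ minimizes $g$ on $X$.

**(A4)** For some $x_*\in S$, the function $b$ is finite and strongly convex near $y_*=h(x_*)$.

Our growth condition of order $k\ge1$ reads:

**(A5)** $d(x,S)^k\le C\Delta(x)$ for all $x\in X$ near $S$, where $\Delta(x)=[g(x)-\varphi]_++\|[y_*-h(x)]_+\|$.

In [8, Proposition 2.4a] this inequality is assumed for points with $h(x)\ge y_*$, together with a point of $X$ at which $h>y_*$. Moving $x$ a distance $O(\Delta(x))$ towards that point then gives (A5).

A function has *smoothness* $\beta\in[1,3]$ if it is locally of class $C^{j,\alpha}$, where $\beta=j+\alpha$, $j$ is an integer and $0<\alpha\le1$.

**(A6)** $X=\{x\in P\mid q(x)\le0\}$, where $P$ is a convex polyhedron and $q=(q_1,\dots,q_l)$, $l\ge0$, has convex components on $\mathbb R^m$. Moreover:

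- $g$, $h$ and $q$ have smoothness $\beta$.
- $d(x,X)\le C\|[q(x)]_+\|$ for $x\in P$ near $S$.
- There is a Kuhn–Tucker vector $(\lambda,\kappa)\ge0$, that is,
$$g(x)+\lambda b(h(x))+\langle\kappa,q(x)\rangle\ge\varphi\quad\text{for all }x\in P\text{ with }b(h(x))<\infty,\tag{2}$$
such that each $q_j$ with $\kappa_j=0$ is negative somewhere on $S$.

The second requirement follows from a Slater point for $q$ in $P$. The third is strict complementarity, a familiar hypothesis for error bounds (see e.g. [3]). For polyhedral $X$ we take $l=0$. Then (2) follows from (A2), and only smoothness is being assumed.

For $\beta=1$, condition (A6) always holds. Indeed, take $P=\mathbb R^m$, $q=d(\cdot,X)$ and a multiplier $\lambda$ supplied by (A2). The function $g+\lambda b\circ h$ is Lipschitz near $x_*$. Hence, for large $\kappa$, (2) holds near $x_*$ with equality at $x_*$, and by convexity it holds everywhere. The next two results therefore need no smoothness.

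Put $f_0=g-\varphi$ and $f_i=(y_*)_i-h_i$ for $1\le i\le s$. Let $f_{s+1},\dots,f_N$ be those $q_j$ for which $\kappa_j>0$. Define the residual

$$R(x)=[g(x)-\varphi]_++[p-F_\mu(h(x))]_+ .$$

The first lemma refines the Lagrangian argument of [8]. Its point is that (A4) forces the multiplier of every component of $h$ to be positive.

**Lemma 2.1** *We have $\lambda>0$, and there are positive numbers $u_0=1,u_1,\dots,u_N$ such that $\ell=\sum_iu_if_i$ is nonnegative on $P$. For $x\in X$ with small $R(x)$,*

$$\ell(x)\le CR(x),\qquad \max_i|f_i(x)|\le CR(x)^{1/2}.\tag{3}$$

*In particular, all $f_i$ vanish on $S$, and $S=\sigma(y_*)$.*

**Proof:** If $\lambda=0$, then (2) makes $x_*$ a local, hence global, minimizer of $g$ on $X$, contrary to (A3). Inserting $x_*$ in (2) now gives $b(y_*)=\langle\kappa,q(x_*)\rangle=0$.

Since $b$ is nonincreasing, $(x_*,y_*)$ minimizes $g(x)+\langle\kappa,q(x)\rangle+\lambda b(y)$ on $P\times\operatorname{dom}b$ subject to $y\le h(x)$. Lowering all components of $y_*$ slightly gives a Slater point. So this constraint has a multiplier $(u_1,\dots,u_s)\ge0$. Let the remaining $u_i$ be the positive $\kappa_j$, and put

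$$\Lambda(y)=\lambda b(y)+\sum_{i=1}^su_i(y-y_*)_i .$$

Then $\ell(x)+\Lambda(y)\ge0$ for $x\in P$ and all $y$. As $\ell(x_*)=\Lambda(y_*)=0$, each summand is nonnegative. Convexity and (A4) give

$$\Lambda(y)\ge c\min\{\|y-y_*\|^2,\|y-y_*\|\}.$$

Increase the $i$-th component of $y_*$ by a small $\tau>0$. At the resulting point $b\le0$, so $u_i\tau\ge c\tau^2$ and $u_i>0$.

Finally, for $x\in X$ with small $R(x)$,

$$\ell(x)+\Lambda(h(x))+\langle\kappa,-q(x)\rangle=g(x)-\varphi+\lambda b(h(x))\le CR(x).$$

The three terms on the left are nonnegative. This proves the bounds for $\ell$ and $f_1,\dots,f_N$, and the bound for $f_0$ follows from them. □

Let $E=\{x\in X\mid x\in\sigma(h(x))\}$. The next result shows that stability is decided by the behaviour of $R$ on $E$. Sufficiency is the usual growth argument (cf. [11]). Necessity uses contaminated measures, a standard device in stochastic programming [4].

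**Proposition 2.2** *Under (A1)–(A4), $\Psi$ is upper Hölder continuous at $\mu$ with rate $\theta>0$ if and only if*

$$d(x,S)\le CR(x)^\theta\quad\text{for all }x\in E\text{ with small }R(x).\tag{4}$$

**Proof:** The closed convex sets $\{x\in X\mid g(x)\le\varphi+\varepsilon,\ F_\mu(h(x))\ge p-\varepsilon\}$ decrease to the compact set $S$ as $\varepsilon\downarrow0$. They eventually lie in any given neighbourhood of $S$. Otherwise, by convexity, they would all meet a fixed compact set $\{x\mid d(x,S)=c\}$, and so would their intersection. In particular, points of $X$ with small residual are near $S$.

Let $\varphi_\varepsilon$ be the optimal value of (1) at the level $p+\varepsilon$. A step of length $O(\varepsilon)$ from $x_*$ towards $\hat x$ shows that $\varphi_\varepsilon\le\varphi+C\varepsilon$. Let $\varepsilon=d_K(\mu,\nu)$ be small. The feasible set for $\nu$ is closed and lies between those for $\mu$ at the levels $p\pm\varepsilon$. Hence $\Psi(\nu)$ is nonempty by compactness. As $F_\nu$ is monotone, every $x\in\Psi(\nu)$ satisfies

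$$x\in E,\qquad g(x)\le\varphi_\varepsilon\le\varphi+C\varepsilon,\qquad F_\mu(h(x))\ge p-\varepsilon.\tag{5}$$

Thus (4) is sufficient.

Conversely, (2) and $\lambda>0$ give $\varphi_\varepsilon\ge\varphi+c\varepsilon$ for small $\varepsilon$. Given $x\in E$ with small $R(x)$, we can therefore choose $\varepsilon\le CR(x)$ such that (5) holds. Put

$$\tau=\varepsilon/\min\{p,1-p\},\qquad \nu=(1-\tau)\mu+\tau\delta_{h(x)},$$

where $\delta_y$ is the unit mass at $y$. Then $F_\nu(h(x))\ge(1-\tau)(p-\varepsilon)+\tau\ge p$. If $x'\in X$ and $g(x')<g(x)$, then $h(x')\not\ge h(x)$ and $F_\mu(h(x'))<p+\varepsilon$. Consequently,

$$F_\nu(h(x'))<(1-\tau)(p+\varepsilon)\le p.$$

So $x\in\Psi(\nu)$ and $d_K(\mu,\nu)\le\tau\le CR(x)$. This proves necessity. □

If $\sigma$ is upper Hölder continuous at $y_*$ with rate $1/k$, then (3) gives (4) with $\theta=1/(2k)$. This recovers the theorem of [8].

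To go further, let $\beta>1$ and separate each $f_i$ from its linear part. Let $A$ be the matrix with rows $\nabla f_i(x_*)$, $0\le i\le N$, and put

$$B_i(x)=f_i(x)-\langle\nabla f_i(x_*),x-x_*\rangle,\qquad B=\sum_iu_iB_i,\qquad Q=\{x\in P\mid A(x-x_*)=0\}.$$

Each $B_i$ is convex and nonnegative on all of $\mathbb R^m$, and $B_i\le CB$. Since the $f_i$ vanish on the convex set $S$, we have $S\subseteq Q$, and both $B_i$ and $\nabla B_i$ vanish on $S$. Since $x_*$ minimizes $\ell$ on $P$, we have $B\le\ell$ on $P$. Therefore (3) yields

$$B(x)\le Ct^2,\qquad\|A(x-x_*)\|\le Ct,\qquad\text{where }t=R(x)^{1/2}.\tag{6}$$

Put $J=\{j\mid\kappa_j=0\}$ and $X_0=\{x\in P\mid q_j(x)\le0,\ j\in J\}$. By (A6) and averaging, some $x^\circ\in S$ satisfies $q_j(x^\circ)<0$ for all $j\in J$.

**Lemma 2.3** *Assume also (A5), and (A6) with $\beta>1$. For $x\in X$ and $z\in Q$ near $S$,*

$$d(x,S)\le C\big(B(z)^{1/k}+\|z-x\|\big).$$

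**Proof:** We may suppose that $\|z-x\|$ is small. For $j\in J$ we have $q_j(z)\le C\|z-x\|$. A step of length $O(\|z-x\|)$ from $z$ towards $x^\circ$ therefore leads to a point $z'\in Q\cap X_0$. By convexity $B(z')\le B(z)$, so $f_i(z')=B_i(z')\le CB(z)$ for all $i$.

By (A6) there is $z''\in X$ with $\|z''-z'\|\le CB(z)$. Then $\Delta(z'')\le CB(z)$, and (A5) gives $d(z'',S)\le CB(z)^{1/k}$. The triangle inequality finishes the proof. □

The highest rates need one more condition.

**(A7)** Either $h$ is affine and $l=0$, or the program $\min\{g(x)\mid x\in P,\ h(x)\ge y_*,\ q(x)\le0\}$ has only one Kuhn–Tucker vector for its constraints involving $h$ and $q$.

The second alternative holds, for instance, if the gradients of the active constraints are linearly independent at some point of $S$. We come to the main result.

**Theorem 2.4** *Assume (A1)–(A6), with growth order $k\ge1$ and smoothness $\beta\in[1,3]$.*

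*a) $\Psi$ is upper Hölder continuous at $\mu$ with rate*

$$\min\Big\{\frac12,\ \frac{\min\{\beta,2\}}{2k}\Big\}.$$

*b) If, in addition, $\beta>2$, $k>1$ and (A7) holds, then it is so with rate*

$$\min\Big\{\frac12,\ \max\Big\{\frac1k,\ \frac{\beta-1}{2(k-1)}\Big\}\Big\}.$$

*c) For every $k\ge\beta$, both rates are best possible under the respective assumptions.*

**Proof:** Part c) is proved in Examples 2.7–2.9. For a) and b) we verify (4). Let $x\in E$ have small residual, and put $t=R(x)^{1/2}$ and $\rho=d(x,S)$. We use the relation $\preceq$ of Appendix A.

*Part a).* For $\beta=1$, combine (3) and (A5). Otherwise we may assume $1<\beta\le2$. By (6) and Lemma A.1 there is $w\preceq x-x_*$ with $Aw=A(x-x_*)$ and $\|w\|\le Ct$. Then $x-w\in Q$. We argue as in Glaeser's inequality [5]. The function $B$ is nonnegative everywhere, and first order terms cancel in a symmetric difference, so

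$$B(x-w)\le B(x-w)+B(x+w)\le2B(x)+C\|w\|^\beta\le Ct^\beta .$$

Lemma 2.3 gives $\rho\le C(t^{\beta/k}+t)$.

*Part b).* In view of a), it suffices to prove

$$\rho\le C\big(t+t^{(\beta-1)/(k-1)}\big).\tag{7}$$

*Step 1: weights.* We claim that there are $\omega_i\in[c,1]$, depending on $x$, such that $B_\omega=\sum_i\omega_iB_i$ satisfies

$$B_\omega(x)\le B_\omega(x')\quad\text{for all }x'\in X_0\text{ with }Ax'=Ax.\tag{8}$$

If $h$ is affine and $l=0$, then $B_i=0$ for $i\ge1$, and $Ax'=Ax$ implies $h(x')=h(x)$. Since $x\in E$, we may take all $\omega_i=1$.

Consider the second alternative of (A7). Since $x\in E$, the system $f_i(x')<f_i(x)$, $0\le i\le N$, has no solution in $X_0$. By convex separation, $x$ minimizes $\sum\omega_if_i$ on $X_0$ for some $\omega$ in the unit simplex. This implies (8).

It remains to bound $\omega$ from below. Let $\bar\omega$ be a limit of such vectors along a sequence with $R(x)\to0$. By (3), $\sum\bar\omega_if_i\ge0$ on $X_0$. This function vanishes at $x^\circ$, and $X_0$ coincides with $P$ near $x^\circ$. By convexity it is nonnegative on $P$. Hence both $u$ and $(u+\bar\omega)/(1+\bar\omega_0)$ define Kuhn–Tucker vectors of the program in (A7), with zero multipliers for $j\in J$. Uniqueness gives $\bar\omega=\bar\omega_0u$, that is, $\bar\omega=u/\sum_iu_i>0$. The claim follows for all sufficiently small $R(x)$.

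*Step 2: the kernel of $\nabla^2B$ is constant on $S$.* Let $x_1,x_2\in S$ and $\nabla^2B(x_1)e=0$. For $0<\alpha\le1$ and $x'=\alpha x_1+(1-\alpha)x_2$, convexity gives

$$0\le B(x'+\alpha\tau e)\le\alpha B(x_1+\tau e)=o(\tau^2).$$

Since $\nabla^2B(x')$ is positive semidefinite, it follows that $\nabla^2B(x')e=0$. Letting $\alpha\downarrow0$ gives $\nabla^2B(x_2)e=0$.

Let $\Pi$ be the orthogonal projection onto the orthogonal complement of this kernel. The compactness of $S$ and the bounds on $\omega$ imply

$$c\|\Pi e\|^2\le\langle e,\nabla^2B_\omega(\bar x)e\rangle\le C\|\Pi e\|^2\qquad(\bar x\in S,\ e\in\mathbb R^m).\tag{9}$$

*Step 3: splitting the displacement.* We may assume $\rho>C_1t$ for a large constant $C_1\ge1$, on which the other constants will not depend. Let $x^\#$ be the point of $S$ nearest to $x$, and put

$$\bar x=(1-\rho)x^\#+\rho x^\circ\in S,\qquad e=x-\bar x,\qquad H=\nabla^2B_\omega(\bar x).$$

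Then $\|e\|\le C\rho$, $\|Ae\|\le Ct$, and $q_j(\bar x)\le-c\rho$ for $j\in J$.

The polyhedron $W=\{w\mid w\preceq e,\ Aw=Ae\}$ contains $e$. By Lemma A.1 it also contains a vector of norm at most $Ct$. Since $H^{1/2}W$ is closed, the form $\langle w,Hw\rangle$ has a minimizer $w'$ on $W$. By (9), $\|\Pi w'\|\le Ct$.

Apply Lemma A.1 to $w'$ and to the matrix obtained by stacking $A$ and $\Pi$. This gives $w\in W$ with $\Pi w=\Pi w'$ and $\|w\|\le Ct$. By (9), $w$ is also a minimizer. With $v=e-w$, its optimality implies

$$\langle v,Hw\rangle\ge0.\tag{10}$$

Moreover, $\|v\|\le C\rho$ and $\bar x+v=x-w\in Q$. Finally $\bar x+w\in P$, and this point lies in $X_0$ if $C_1$ is large enough.

*Step 4: a second difference.* For $\tau\in[0,2]$ put

$$\Phi(\tau)=B_\omega(\bar x+v+\tau w)-B_\omega(\bar x+\tau w).$$

By (8), $\Phi(1)\le0$. At $\tau=2$ the points involved need not be feasible, but convexity still applies. Using $\nabla B_\omega(\bar x)=0$ and (10), we obtain

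$$\Phi(2)\ge\langle\nabla B_\omega(\bar x+2w),v\rangle\ge2\langle Hw,v\rangle-C\|w\|^{\beta-1}\|v\|\ge-C\rho t^{\beta-1}.$$

Hölder continuity of the Hessian and $t\le\rho$ give $|\Phi''|\le C\rho^{\beta-2}t^2\le C\rho t^{\beta-1}$. Therefore

$$cB(x-w)\le\Phi(0)\le2\Phi(1)-\Phi(2)+\max|\Phi''|\le C\rho t^{\beta-1}.$$

Lemma 2.3 now yields $\rho\le C(\rho t^{\beta-1})^{1/k}+Ct$, and (7) follows. □

For polynomial data on a polyhedron, the growth condition is automatic. The error bound exponent $1/D$ for a convex polynomial of degree $D$ is known [14]. We include the short argument needed here.

**Corollary 2.5** *Assume (A1)–(A4). Let $X$ be polyhedral, and let $g$ and the $h_i$ be polynomials of degree at most $D$, where $D\ge2$. Then $\Psi$ is Hausdorff Hölder continuous at $\mu$ with rate $1/D$. If $D\ge3$ and (A7) holds, in particular if $h$ is affine, the rate is $1/(D-1)$.*

**Proof:** The zero set of the polynomial $B$ is convex, so it contains the line through any two of its points. It thus equals $x_*+L$ for a subspace $L$. Each $B_i$ is convex and vanishes there, and is therefore invariant under translations by $L$.

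For a unit vector $e\perp L$, write $\chi(\tau)=B(x_*+\tau e)=\sum_{j\le D}\chi_j\tau^j$. This function is nondecreasing for $\tau\ge0$, and $\chi(1)\ge c$ by compactness. Equivalence of norms on polynomials of degree at most $D$ gives, for $0<\tau\le1$,

$$\chi(\tau)=\max_{0\le\alpha\le1}|\chi(\alpha\tau)|\ge c\sum_j|\chi_j|\tau^j\ge c\tau^D\chi(1).$$

Hence $d(x-x_*,L)^D\le CB(x)\le C\ell(x)\le C\Delta(x)$ for $x\in X$ near $S$. Each component of $A(x-x_*)$ is at most $\Delta(x)$, and

$$S=\{x\in P\mid A(x-x_*)\le0,\ x-x_*\in L\}.$$

By Hoffman's theorem [10], the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear system. Thus (A5) holds with $k=D$, and Theorem 2.4 with $\beta=3$ gives the upper estimates.

For the other half of the Hausdorff distance, let $\bar x\in S$ and $x\in\Psi(\nu)$. Let $M$ be obtained by stacking $A$ and the projection onto $L^\perp$. The map $M$ is constant on $S$, so $\|M(x-\bar x)\|\le Cd(x,S)$. Lemma A.1 provides $w$ with $\bar x+w\in X$, $M(\bar x+w)=Mx$ and $\|w\|\le Cd(x,S)$. The functions $g$ and $h$ take the same values at $\bar x+w$ as at $x$. Hence $\bar x+w\in\Psi(\nu)$. □

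Two special cases allow more. The first extends the removal of (A3) in [9] to the new rates. The second improves the rate $1/k$ that [8, Propositions 2.4 and 2.9] give for a scalar random variable.

**Proposition 2.6** *a) If $h$ is affine and $l=0$, the estimates of Theorem 2.4 and Corollary 2.5 hold without (A3).*

*b) If $s=1$, the assumptions of Theorem 2.4 b) imply upper Hölder continuity with rate $\min\{1,(\beta-1)/(k-1)\}$.*

**Proof:** a) Suppose (A3) fails, so that $g\ge\varphi$ on $X$. Let $\varepsilon=d_K(\mu,\nu)$ be small. The derivation of (5) did not use (A3), so $\Psi(\nu)$ is nonempty, lies near $S$ and satisfies (5).

Assume first that $b(h(x_1))<0$ for some $x_1\in S$. Then $x_1$ remains feasible, and $\Psi(\nu)$ consists of the feasible points with $g=\varphi$. A step of length $O(\varepsilon)$ towards $x_1$ takes any point of $S$ into $\Psi(\nu)$, and any point of $\Psi(\nu)$ into $S$. This gives the Hausdorff rate $1$.

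Otherwise $b\circ h=0$ on $S$, and (A4) forces $h=y_*$ on $S$. Let $x\in\Psi(\nu)$ and $x'=(x+x_*)/2$, so that $g(x')\le\varphi_\varepsilon$. We claim that $F_\mu(h(x'))\le p+\varepsilon$. If not, then $x'\notin S$ and $g(x')>\varphi$. A short step towards $x_*$ would lower $g$ while keeping the level $p+\varepsilon$, which contradicts the definition of $\varphi_\varepsilon$. Strong convexity now gives

$$c\|h(x)-y_*\|^2\le\tfrac12b(h(x))-b(h(x'))\le C\varepsilon .$$

Put $\ell=f_0$ and $B=B_0$. Then (6) holds with $t=\varepsilon^{1/2}$. Since $B_i=0$ for $i\ge1$, the proofs of Lemma 2.3, Theorem 2.4 a), b) and Corollary 2.5 apply with this $t$.

b) The inequality $\Lambda(h(x))\ge0$ gives $u_1f_1(x)\le CR(x)$. Also $f_0(x)\le R(x)$, and the other $f_i(x)$ are nonpositive. As $\ell(x)\ge0$, we get $|f_i(x)|\le CR(x)$ for all $i$, and hence $\|A(x-x_*)\|\le CR(x)$. The proof of (7) used only the second estimate in (6), so it is valid with $t=R(x)$. □

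We turn to optimality. In all examples $s=2$, $p=1/4$, and $\mu$ is uniform on $[0,1]^2$, as in [8, Example 2.10]. Near $y_*=(\frac12,\frac12)$, the function $1/F_\mu(y)=1/(y_1y_2)$ is strongly convex. Moreover, $F_\mu(y)\ge p$ implies $y_1+y_2\ge1$, with equality only at $y_*$.

We write $x=(a,t,z)\in\mathbb R^3$. Our basic model is

$$X=\mathbb R^3,\qquad h(x)=(\tfrac12+a+t,\ \tfrac12+a-t),\qquad g(x)=a+G(t,z),\tag{11}$$

where $G\ge0$ is convex, $G(0,0)=0$, and $G(0,z)\ge c|z|^k$ for small $|z|$. Then $S=\{0\}$, and (A1)–(A4) and (A7) hold. The inequalities $|t|-a\le\Delta$ and $a+G\le\Delta$ give $|a|+|t|+G\le C\Delta$. Together with $c|z|^k\le G(t,z)+C|t|$ near the origin, this proves (A5). Note also that

$$h(a',t',z')\ge h(0,t,z)\iff a'\ge|t'-t|,\qquad R(0,t,z)=G(t,z)+t^2\quad(|t|\le\tfrac12).\tag{12}$$

In particular, $(0,t,z)\in E$ whenever $G(t,z)=0$.

**Example 2.7** Let $1\le\beta\le2$ and $k\ge\beta$. In (11) take

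$$G=d(\cdot,K)^\beta,\qquad K=\{(t,z)\mid t\ge|z|^{k/\beta}\}.$$

This function is convex and has smoothness $\beta$. Indeed, for $\beta>1$ its gradient is $\beta\|e\|^{\beta-2}e$, where $e=\mathrm{id}-\mathrm{proj}_K$ is nonexpansive. Since $|z|^{k/\beta}-t$ is locally Lipschitz, $G(0,z)\ge c|z|^k$ near $0$.

For $t>0$ the points $(0,t,t^{\beta/k})$ belong to $E$ and have residual $t^2$. By Proposition 2.2, no rate above $\beta/(2k)$ holds. The case $\beta=1$ shows that the rate of [8] is attained for every $k\ge1$.

Strict complementarity in (A6) cannot be omitted either. Keep $h$, and take $g=a$ and $X=\{x\mid |z|^k\le t\}$. Again $S=\{0\}$, and (A1)–(A5) hold, the last because $|z|^k\le t\le2\Delta$. The constraint has a Slater point and is polynomial for even $k$. Yet the points $(0,t,t^{1/k})\in E$ exclude every rate above $1/(2k)$.

**Example 2.8** Let $2\le\beta\le3$ and $k\ge\beta$, and put

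$$X=\{x\mid t\ge0\},\qquad h(x)=(\tfrac12+t-|z|^k,\ \tfrac12+a),\qquad g(x)=a+2t.$$

Feasible points satisfy $g\ge t+|z|^k$, so $S=\{0\}$. On $X$ we have $t\le\Delta$, $|a|\le\Delta$ and $|z|^k\le2\Delta$. Thus (A1)–(A6) hold.

The points $(0,0,z)$ belong to $E$ and have residual $|z|^k/2$ for small $z$. Hence the rate is exactly $1/k$, and (A7) cannot be dropped from Theorem 2.4 b). These points also show that $\sigma$ has no rate above $1/k$. So the theorems of [8] and [9] cannot give more than $1/(2k)$ here, however their hypothesis on $\sigma$ is verified.

**Example 2.9** Let $2<\beta\le3$. If $k=\beta$, take $G=|z|^k$ in (11). The points $(0,t,0)$ exclude rates above $1/2$.

Now let $k>\beta$ and put

$$\gamma=\max\{2/k,\ (\beta-1)/(k-1)\}<1.$$

Let $\psi$ be the $C^2$ function that vanishes on $(-\infty,1]$ and satisfies $\psi''(\tau)=\min\{1,[\tau-1]_+\}$. For $0<\varepsilon<1$ put $\psi_\varepsilon(\tau)=\varepsilon^2\psi(\tau/\varepsilon)$, $\eta=\varepsilon^{\gamma(k-1)-1}$ and

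$$G_\varepsilon(t,z)=\tfrac12t^2+[4t-z]_+^\beta+\eta\,\psi_\varepsilon(z-t)-\frac{\eta}{1+\eta}\,\psi_\varepsilon(z-\varepsilon).$$

For a sufficiently rapidly decreasing sequence $(\varepsilon_n)$, the function

$$G(t,z)=|z|^k+\sum_{n\ge1}2^{-n}G_{\varepsilon_n}(t,z)\tag{13}$$

is admissible in (11), has smoothness $\beta$, and allows no rate above $\gamma/2$. This completes Theorem 2.4 c).

For even $k\ge4$ and large $M$, the polynomial

$$G(t,z)=t^2(1-z+2z^2)+M(t^2+z^2)^{k/2}\tag{14}$$

is also admissible and allows no rate above $1/(k-1)$. For these $k$, smoothness beyond $\beta=3$ therefore brings no further gain. Together with Example 2.8, this shows that both rates in Corollary 2.5 are optimal for even $D$.

The assertions about (13) and (14) are verified in Appendix B.

## Appendix A: Sign-conformal decompositions

Write $P=\{x\mid\Gamma x\le\gamma_0\}$. We put $w\preceq e$ if each component of $\Gamma w$ lies between $0$ and the corresponding component of $\Gamma e$. This relation is transitive, and $\{w\mid w\preceq e\}$ is a polyhedron. If $\bar x$ and $\bar x+e$ belong to $P$ and $w\preceq e$, then $\bar x+w$ and $\bar x+e-w$ belong to $P$ as well.

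The following argument comes from the proximity theory of integer programming [2], [6].

**Lemma A.1** *For every matrix $M$ with $m$ columns there is a constant $C$ such that each $e\in\mathbb R^m$ admits a vector $w\preceq e$ with $Mw=Me$ and $\|w\|\le C\|Me\|$.*

**Proof:** Choose diagonal matrices $D_1,D_2$ with diagonal entries $\pm1$ such that $e$ lies in the cone $\{v\mid D_1\Gamma v\ge0,\ D_2Mv\ge0\}$. There are finitely many such cones, and we fix a finite set of generators for each.

Write $e=\sum_j\alpha_je_j$ with generators $e_j$ and $\alpha_j\ge0$. Let $w$ be the sum of the terms with $Me_j\ne0$. Then $Mw=Me$. Both $w$ and $e-w$ belong to the cone, so $w\preceq e$. Since the vectors $Me_j$ lie in one orthant,

$$\|Me\|_1=\sum_j\alpha_j\|Me_j\|_1\ge c\sum_{Me_j\ne0}\alpha_j\|e_j\|\ge c\|w\|.\qquad\square$$

## Appendix B: Verification of Example 2.9

**Reduction to the minimizers of $G(t,\cdot)$.** Let $G$ be admissible in (11) and of class $C^2$. The convex function $\underline G(t)=\inf_zG(t,z)$ satisfies $0\le\underline G(t)\le G(t,0)\le Ct^2$ near $0$. Its subgradients therefore lie in $[-1,1]$ for small $t$, so that $|t'-t|+\underline G(t')\ge\underline G(t)$ for all $t'$.

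By (12), any minimizer $z(t)$ of $G(t,\cdot)$ gives a point $(0,t,z(t))\in E$ with residual at most $Ct^2$. In (13) and (14), minimizers exist by coercivity. By Proposition 2.2, a rate $\theta$ would imply

$$|z(t)|\le Ct^{2\theta}\quad\text{for small }t>0.\tag{15}$$

**Convexity and smoothness of (13).** The choice of $\gamma$ ensures that

$$\eta\le\varepsilon^{\beta-2},\qquad\eta\varepsilon^\gamma\le\varepsilon,\qquad\eta\varepsilon=\varepsilon^{\gamma(k-1)}.\tag{16}$$

Let $\varepsilon$ be so small that $\eta\le1/32$. Put $p_1=\psi_\varepsilon''(z-t)$ and $p_2=\psi_\varepsilon''(z-\varepsilon)$, both in $[0,1]$. The second derivative of $G_\varepsilon$ in the direction $(T,Z)$ is

$$T^2+\beta(\beta-1)[4t-z]_+^{\beta-2}(4T-Z)^2+\eta p_1(T-Z)^2-\frac{\eta p_2}{1+\eta}Z^2 .$$

We use the inequality $T^2+\alpha(jT-Z)^2\ge\alpha Z^2/(1+j^2\alpha)$, valid for $\alpha\ge0$.

If $p_1\ge p_2$, the first and third terms together dominate the last. If $p_1<p_2$, then $t>\varepsilon$ and $z-t<2\varepsilon$, so $4t-z>\varepsilon$. By (16), the first two terms then sum to at least $2\eta Z^2/(1+32\eta)\ge\eta Z^2$. Thus $G_\varepsilon$ is convex. It vanishes together with its gradient at the origin, so it is nonnegative.

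Furthermore, (16) gives

$$\eta|\psi_\varepsilon''(\tau)-\psi_\varepsilon''(\tau')|\le\eta\min\{1,|\tau-\tau'|/\varepsilon\}\le|\tau-\tau'|^{\beta-2}.$$

The Hessians of the $G_\varepsilon$ are therefore locally bounded and $(\beta-2)$-Hölder, uniformly in $\varepsilon$. Hence (13) is convex, has smoothness $\beta$, vanishes at the origin and satisfies $G\ge|z|^k$.

**Minimizers for (13).** In the region $0\le4t\le z\le1$ we have

$$\partial_zG_\varepsilon=\eta\big[\psi_\varepsilon'(z-t)-\psi_\varepsilon'(z-\varepsilon)\big]+\frac{\eta^2}{1+\eta}\psi_\varepsilon'(z-\varepsilon).$$

This derivative has three properties:

- It vanishes if $z\le\varepsilon$.
- It is at most $\eta\psi_\varepsilon'(z-t)\le\eta$.
- If $t=3\varepsilon$ and $12\varepsilon\le z\le\varepsilon^\gamma$, it is at most $-2\eta\varepsilon+\eta^2\varepsilon^\gamma\le-\eta\varepsilon$.

Let $\eta_n$ correspond to $\varepsilon_n$, and put $\zeta_n=(2^{n+2}k)^{-1/(k-1)}\varepsilon_n^\gamma$. By (16), $k\zeta_n^{k-1}=2^{-n-2}\eta_n\varepsilon_n$. Since $0<\gamma<1$, we can choose $\varepsilon_n\downarrow0$ recursively so that

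$$\eta_n\le\tfrac1{32},\qquad\zeta_n\ge\max\{12\varepsilon_n,\ \varepsilon_n^{\gamma+1/n}\},$$

and, for $n\ge2$, also $\zeta_n\le\varepsilon_{n-1}$ and $\eta_n\le\frac12\eta_{n-1}\varepsilon_{n-1}$.

At the point $(3\varepsilon_n,\zeta_n)$, the summands of (13) with index below $n$ contribute nothing to $\partial_zG$. Those with index above $n$ contribute at most $2^{-n}\eta_{n+1}$. Thus

$$\partial_zG(3\varepsilon_n,\zeta_n)\le2^{-n}\eta_n\varepsilon_n\big(\tfrac14-1+\tfrac12\big)<0 .$$

It follows that $z(3\varepsilon_n)>\varepsilon_n^{\gamma+1/n}$, and (15) forces $\theta\le\gamma/2$.

**The polynomial (14).** Put $\chi(z)=1-z+2z^2>0$. The Hessian of $t^2\chi(z)$ has upper left entry $2\chi>0$ and determinant $4t^2(2\chi-\chi'^2)$. It is therefore positive semidefinite on a small disc around the origin. Outside that disc its norm is at most $C(t^2+z^2)$, while the least eigenvalue of the Hessian of $(t^2+z^2)^{k/2}$ is at least $c(t^2+z^2)$. Hence $G$ is convex, and admissible, for large $M$.

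The derivative

$$\partial_zG=t^2(4z-1)+Mkz(t^2+z^2)^{k/2-1}$$

is negative at $z=c_0t^{2/(k-1)}$, for a sufficiently small $c_0>0$ and all small $t>0$. So $z(t)\ge c_0t^{2/(k-1)}$, and (15) forces $\theta\le1/(k-1)$.

## References

[1] J.F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems* (Springer, New York, 2000).

[2] W. Cook, A.M.H. Gerards, A. Schrijver and É. Tardos, "Sensitivity theorems in integer linear programming," *Mathematical Programming* 34 (1986) 251-264.

[3] L. Ding and M. Udell, "A strict complementarity approach to error bound and sensitivity of solution of conic programs," arXiv:2012.00183.

[4] J. Dupačová, "Stability and sensitivity analysis for stochastic programming," *Annals of Operations Research* 27 (1990) 115-142.

[5] G. Glaeser, "Racine carrée d'une fonction différentiable," *Annales de l'Institut Fourier* 13 (1963) 203-210.

[6] F. Granot and J. Skorin-Kapov, "Some proximity and sensitivity results in quadratic integer programming," *Mathematical Programming* 47 (1990) 259-268.

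[7] R. Henrion and W. Römisch, "Metric regularity and quantitative stability in stochastic programs with probabilistic constraints," *Mathematical Programming* 84 (1999) 55-88.

[8] R. Henrion and W. Römisch, "Stability of solutions to chance constrained stochastic programs," in: J. Guddat et al. eds., *Parametric Optimization and Related Topics V* (Peter Lang, Frankfurt, 2000).

[9] R. Henrion and W. Römisch, "Hölder and Lipschitz stability of solution sets in programs with probabilistic constraints," *Mathematical Programming* 100 (2004) 589-611.

[10] A.J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards* 49 (1952) 263-265.

[11] D. Klatte, "On quantitative stability for non-isolated minima," *Control and Cybernetics* 23 (1994) 183-200.

[12] D. Klatte and B. Kummer, "On Hölder calmness of minimizing sets," *Optimization* 71 (2022).

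[13] A. Prékopa, *Stochastic Programming* (Kluwer, Dordrecht, 1995).

[14] "Error bound for convex inequality systems via error-bound residual functions," preprint, arXiv:2612.36997 (2026).
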